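\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\title{Unique recovery of an obstacle and the steady flow around it\\
from one advection--diffusion measurement with a suitable input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the geometric inverse problem for the advection--diffusion equation when the velocity is an unknown, nonzero, steady Navier--Stokes flow around the unknown obstacle.
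The viscosity and the scalar diffusivity are known.
The data are one Cauchy pair of a passive tracer on an arbitrarily small analytic piece of the boundary where the velocity is known and analytic, for instance a wall at rest.
No stress or pressure is measured.
In two dimensions, if the diffusivity is analytic near that piece, we prove that the obstacle and the whole flow are determined by every nonzero injected flux that vanishes on a subarc.
In three dimensions, if the diffusivity is smooth there, the same holds for every flux whose jump set has a corner, such as uniform injection through a polygonal opening.
The Reynolds and P\'eclet numbers are arbitrary.
Some condition on the input is needed: for a suitable analytic diffusivity, two different absorbing discs in Couette flow give the same Cauchy pair on the entire outer boundary.
Finally, for planar Darcy flow with constant coefficients and known inflow, we show that the flux produced by a uniform boundary concentration determines a smooth, simply connected, absorbing obstacle.

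\medskip
\textit{Keywords:} advection--diffusion, geometric inverse problem, Navier--Stokes equations, single measurement, identifiability, Volterra equation, hodograph transform

\medskip
\textit{MSC:} 35R30, 35Q30, 35J25, 76R05
\end{abstract}

\section{Introduction}\label{sec:intro}
A dye, a pollutant or a small amount of heat released into a moving fluid is carried by the current and spreads by diffusion.
Its concentration on the walls therefore contains information about bodies hidden in the fluid.
Numerical methods that extract this information have been built on domain derivatives \cite{YSJ} and adjoint equations \cite{YHG}.
Recently, Cherrat, Afraites and Rabago \cite{CAR} combined the coupled complex boundary method (CCBM) with an augmented Lagrangian scheme to reconstruct nonconvex obstacles from a single measurement.

In the model of \cite{CAR}, an obstacle $\omega\Subset D$ is sought from the overdetermined system
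\begin{equation}\label{eq:model}
-\dv(\sigma\nabla u)+\bb\cdot\nabla u=0\ \text{in }\varOmega,\qquad
u=0\ \text{on }\varGamma,\qquad
u=f,\ \ \sigma\partial_{\nn}u=g\ \text{on }\varSigma,
\end{equation}
where $\varOmega=D\setminus\overline\omega$, $\varGamma=\partial\omega$ and $\varSigma=\partial D$.
The velocity $\bb$ is given and is the same for every candidate $\omega$.
Identifiability then follows from unique continuation and the maximum principle.
A solid body, however, deflects the current. For a viscous fluid,
\begin{equation}\label{eq:NS}
-\Delta\bb+\kappa(\bb\cdot\nabla)\bb+\nabla p=0,\quad \dv\bb=0\ \text{ in }\varOmega,\qquad \bb=0\ \text{ on }\varGamma,
\end{equation}
where $\kappa\geqslant0$ is the Reynolds number.
Thus $\bb$ is as unknown as $\omega$.
The tracers of two candidate obstacles now solve different equations, and unique continuation no longer implies that they agree, even next to $\varSigma$.
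Our aim is to decide whether one tracer measurement still identifies the obstacle.

Existing uniqueness theorems use other data.
Alvarez, Conca, Friz, Kavian and Ortega \cite{ACFKO} identify an immersed body from the fluid stress on the boundary; see \cite{Bal} for stability.
Doubova, Fern\'andez-Cara, Gonz\'alez-Burgos and Ortega \cite{DFGO} treat the Boussinesq system and observe both the stress and the heat flux.
A drift can be recovered from tracer data alone if the whole Dirichlet-to-Neumann map is available \cite{BS,CY,Poh}, which means infinitely many experiments.
Velocities and wall shear stresses have also been reconstructed from time-dependent concentration fields observed inside the fluid \cite{EVDA,SRMH}.

We show that the answer depends on the input.
It is negative in general, even with data on all of $\varSigma$ (Theorem~\ref{thm:counter}).
It is positive if the tracer is injected through a part of an analytic wall and observed there.
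In the plane, with $\sigma$ analytic near the wall, the injection profile is an arbitrary nonzero $L^2$ function (Theorem~\ref{thm:2d}).
In space, it suffices that the profile has a jump with a corner (Theorem~\ref{thm:3d}).
In both cases the entire flow is determined too, and neither the inflow elsewhere on $\varSigma$ nor the boundary condition of the tracer on $\varGamma$ has to be known.
To our knowledge, these are the first uniqueness theorems for the coupled problem from a single Cauchy pair of the tracer.
For homogeneous planar groundwater flow we also obtain uniqueness with a uniform input, without any analyticity (Theorem~\ref{thm:darcy}).

The planar proof uses complex characteristics, as in the work of Vekua \cite{Vek} and Lewy \cite{Lew}.
Its key step is a Volterra equation for the input whose kernel is, to leading order, the complexified difference of the two stream functions.
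The vanishing of the input on a subarc plays the role that antilocality plays in the fractional Calder\'on problem \cite{GRSU}.
The spatial proof uses solutions concentrating at a boundary point, an idea of Kohn and Vogelius \cite{KV}.
It ends with a nondegeneracy statement for polynomials on a sector, in the spirit of corner scattering \cite{BPS}, although here the corner belongs to the input and the wall is smooth.

Section~\ref{sec:setting} states the problem and the results.
Sections~\ref{sec:2d} and~\ref{sec:3d} treat two and three dimensions.
Section~\ref{sec:global} deals with inputs spread over the whole boundary, and Section~\ref{sec:conclusion} contains closing remarks.

\section{The problem setting}\label{sec:setting}
\subsection{Standing assumptions and the coupled inverse problem}
Throughout, ``analytic'' means real-analytic and $\nn$ is the outward unit normal of $\varOmega$.

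\begin{assumption}\label{ass}
(i) $D\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with connected boundary $\varSigma$, and $S\subset\varSigma$ is nonempty, connected, relatively open and analytic;
(ii) $\sigma\in W^{1,\infty}(D)$ is scalar, has a positive lower bound, and is $C^\infty$ in a neighborhood of $S$;
(iii) a number $\kappa\geqslant0$, an analytic field $\bb_S:S\to\R^d$ and a real function $g\in L^2(S)$ are given.
\end{assumption}

A wall at rest corresponds to $\bb_S=0$, and Stokes flow to $\kappa=0$.
An \emph{admissible obstacle} is a Lipschitz open set $\omega\Subset D$, possibly empty or disconnected, such that $\varOmega=D\setminus\overline\omega$ is connected.
A \emph{state} is a triple $(\omega,\bb,u)$ in which $\omega$ is admissible and the following hold.
\begin{itemize}
\item The field $\bb\in H^1(\varOmega)^d\cap C(\varOmega\cup\varGamma)^d$ is not identically zero, solves \eqref{eq:NS} weakly for some $p\in L^2(\varOmega)$, and equals $\bb_S$ on $S$.
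\item The real function $u\in H^1(\varOmega)$ satisfies
\begin{equation}\label{eq:weak}
\int_\varOmega\big(\sigma\nabla u\cdot\nabla\varphi+(\bb\cdot\nabla u)\varphi\big)\,dx=\int_S g\varphi\,ds,
\qquad\forall\varphi\in C_c^\infty(\varOmega\cup S).
\end{equation}
\end{itemize}
Nothing is prescribed on $\varSigma\setminus S$, and nothing is prescribed for $u$ on $\varGamma$.
Absorbing, inert and reacting obstacles are therefore all included.
We do not assume that the forward problem has only one solution.

\begin{problem}\label{prob}
Given $f=u|_S$, find the state $(\omega,\bb,u)$.
\end{problem}

\subsection{Main results}
\begin{theorem}[Two dimensions]\label{thm:2d}
Let Assumption~\ref{ass} hold with $d=2$, and let $\sigma$ be analytic in a neighborhood of $S$.
Suppose that $g\neq0$ in $L^2(S)$ and that $g$ vanishes on a nonempty open subarc of $S$.
Then two states with the same trace $u|_S$ coincide.
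\end{theorem}

At a point $x_0\in S$ we use Cartesian coordinates $x=(x',y)\in\R^{d-1}\times\R$ centered at $x_0$, with the $y$-axis along the inner normal.
Near $x_0$ we regard $g$ as a function of $x'$.
For $d=3$, we say that $g$ \emph{has a corner at} $x_0$ if it is bounded near $x_0$ and
\begin{equation}\label{eq:corner}
g(h\,\cdot)\to c_0+c_1\chi_Q\ \text{ in }L^1_{\rm loc}(\R^2)\text{ as }h\searrow0,
\qquad Q=\{s_1\ee_1+s_2\ee_2: s_1,s_2>0\},
\end{equation}
for constants $c_0$ and $c_1\neq0$ and linearly independent unit vectors $\ee_1,\ee_2\in\R^2$.
An example is a continuous positive flux through a curvilinear polygon in an otherwise impermeable wall.

\begin{theorem}[Three dimensions]\label{thm:3d}
Let Assumption~\ref{ass} hold with $d=3$, and suppose that $g$ has a corner at some point of $S$.
Then two states with the same trace $u|_S$ coincide.
\end{theorem}

The vanishing hypothesis in Theorem~\ref{thm:2d} cannot be dropped, even for absorbing obstacles and complete boundary data.

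\begin{theorem}[Non-uniqueness]\label{thm:counter}
Let $D$ be the unit disc, $S=\varSigma$, $\kappa\geqslant0$, and $g=\cos\theta$ in polar coordinates.
There exist a positive radial function $\sigma$, analytic on $\R^2$, a number $P>0$ and radii $0<\rho_1<\rho_2<1$ with the following property.
For $\bb_S=P(-x_2,x_1)$ there are states $(\omega_j,\bb_j,u_j)$, $j=1,2$, such that $\omega_j=\{|x|<\rho_j\}$, $u_j=0$ on $\partial\omega_j$, and $u_1=u_2$ on $\varSigma$.
\end{theorem}

In the last result, Darcy's law replaces \eqref{eq:NS}, and the pressure is again not measured.

\begin{theorem}[Planar Darcy flow]\label{thm:darcy}
Let $\emptyset\neq\omega\Subset D\subset\R^2$ be bounded simply connected $C^\infty$ domains, and let $\sigma>0$ be constant.
Let $p,u\in C^\infty(\overline\varOmega)$ and $\bb=-\nabla p$ satisfy
\[
\dv\bb=0,\ \ \sigma\Delta u=\bb\cdot\nabla u\ \text{ in }\varOmega,\qquad
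\bb\cdot\nn=0,\ \ u=0\ \text{ on }\varGamma,\qquad u=1\ \text{ on }\varSigma.
\]
Given $D$ and $\sigma$, the functions $\bb\cdot\nn$ and $\partial_{\nn}u$ on $\varSigma$ determine $\omega$, $\bb$ and $u$.
\end{theorem}

\begin{remark}
The CCBM of \cite{CAR} imposes $\sigma\partial_{\nn}u+iu=g+if$ on $\varSigma$ and minimizes $J=\frac12\int_\varOmega|\Im u|^2dx$.
If $J=0$, then $\Re u$ has the Cauchy data $(f,g)$.
Suppose that the data are exact and that the flow is recomputed for every trial shape.
In the situations of Theorems~\ref{thm:2d} and~\ref{thm:3d}, the true absorbing obstacle is then the only zero of $J$.
In the situation of Theorem~\ref{thm:counter}, no cost functional can tell the two discs apart.
\end{remark}

\subsection{Reduction to a polynomial Stokes flow}
\begin{lemma}\label{lem:reduction}
Let $(\omega_j,\bb_j,u_j)$, $j=1,2$, be different states with $u_1=u_2$ on $S$, and let $x_0\in S$.
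Then $\bbeta=\bb_1-\bb_2$ has a first nonzero Taylor term $\bbeta_k$ at $x_0$, of degree $k\geqslant1$.
It satisfies
\begin{equation}\label{eq:stokes}
\Delta\bbeta_k=\nabla q,\qquad \dv\bbeta_k=0,\qquad \bbeta_k(x',0)=0,
\end{equation}
where $q$ is a real homogeneous polynomial of degree $k-1$, and $q=0$ if $k=1$.
\end{lemma}

\begin{proof}
Weak solutions of \eqref{eq:NS} are smooth in $\varOmega\cup S$ \cite[Ch.~IX]{Gal}.
Since $S$ and $\bb_S$ are analytic, they are analytic in $\varOmega$ and extend analytically across $S$ \cite[\S6.7]{Mor}.

Suppose that $\bbeta$ vanishes to infinite order at $x_0$.
We show that the states coincide, by the energy argument of \cite{ACFKO}.
Let $\varOmega_0$ be the component of $\varOmega_1\cap\varOmega_2$ that contains an inner neighborhood of $\varSigma$.
By analyticity, $\bb_1=\bb_2$ in $\varOmega_0$.
Put $O=\varOmega_1\setminus\overline{\varOmega_0}\Subset D$.
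Since $\partial\varOmega_0\cap D\subset\varGamma_1\cup\varGamma_2$, the continuous field $\bb_1$ vanishes on $\partial O$.
Hence $\mathbf w=\bb_1|_O$ belongs to $H^1_0(O)^d$, and its zero extension is a divergence-free test field for \eqref{eq:NS} in $\varOmega_1$.
This gives
\[
\int_O|\nabla\mathbf w|^2dx=-\kappa\int_O\big((\mathbf w\cdot\nabla)\mathbf w\big)\cdot\mathbf w\,dx=0 .
\]
So $\bb_1=0$ in $O$. As $\bb_1$ is analytic and not identically zero, $O$ is empty.
Thus $\varOmega_1\subset\overline{\varOmega_2}$, and by symmetry $\omega_1=\omega_2$ and $\bb_1=\bb_2$.
Now $u_1$ and $u_2$ solve the same elliptic equation, with Lipschitz principal coefficient, and have the same Cauchy data on $S$.
Unique continuation gives $u_1=u_2$, a contradiction.

So $\bbeta_k$ exists, and it is divergence-free.
It vanishes on $\{y=0\}$ because $\bbeta=0$ on $S$ and $y=O(|x'|^2)$ there. In particular $k\geqslant1$.
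Finally,
\[
\nabla(p_1-p_2)=\Delta\bbeta-\kappa(\bb_1\cdot\nabla)\bbeta-\kappa(\bbeta\cdot\nabla)\bb_2=\Delta\bbeta_k+O(|x|^{k-1}).
\]
For $k\geqslant2$ we take for $q$ the Taylor term of $p_1-p_2$ of degree $k-1$.
\end{proof}

\section{Identifiability in two dimensions}\label{sec:2d}
Assume the hypotheses of Theorem~\ref{thm:2d}, and suppose that two different states have the same trace on $S$.
Choose $x_0\in S\cap\supp g$ such that $g=0$ on an arc ending at $x_0$.
In this section the coordinates at $x_0$ are written $(x,y)$.
After a reflection, the arc lies on the side $x<0$.

Near the origin write $\bb_j=(-\partial_y\psi_j,\partial_x\psi_j)$ with $\psi_j(0)=0$.
The tracer equation becomes $\dv(\sigma\nabla u)=\partial_x\psi_j\,\partial_yu-\partial_y\psi_j\,\partial_xu$, which is conformally invariant.
The holomorphic extension of the arclength parametrization of $S$ is a conformal map tangent to the identity at $0$.
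Composing with it, we may assume that locally $S=\{y=0\}$ and $\varOmega_j=\{y>0\}$.
The difference $\psi=\psi_1-\psi_2$ vanishes on $\{y=0\}$ together with its gradient.
Its first nonzero Taylor term $\Psi$ is not affected by the conformal map.
By \eqref{eq:stokes}, $\Psi$ is a real \emph{biharmonic} polynomial, homogeneous of degree $n=k+1\geqslant2$.

From now on, the analytic functions $\sigma,\psi_j,\psi,\Psi$ are written as holomorphic functions of the independent variables $z=x+iy$ and $\zeta=x-iy$.
The tracer equation reads
\begin{equation}\label{eq:Lj}
L_ju:=u_{z\zeta}+A_ju_z+B_ju_\zeta=0,\qquad
A_j=\frac{\sigma_\zeta-i\partial_\zeta\psi_j}{2\sigma},\quad
B_j=\frac{\sigma_z+i\partial_z\psi_j}{2\sigma}.
\end{equation}

\subsection{A holomorphic kernel for the Neumann problem}
\begin{lemma}\label{lem:kernel}
For small $r>0$ there are holomorphic functions $E_j(z,\zeta,t)$ on $\{|z|,|\zeta|,|t|<r\}$ such that $L_jE_j=0$ and
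\begin{equation}\label{eq:E}
\partial_\zeta E_j+A_jE_j=0\ \text{ for }z=t,\qquad
\partial_zE_j=\partial_\zeta E_j\ \text{ for }z=\zeta,\qquad
E_j(t,t,t)=1.
\end{equation}
Put $K(x,t)=(E_1-E_2)(x,x,t)$.
Let $a\in(-r,r)$, and suppose that $\psi$ vanishes to order at least $m\geqslant1$ at $(a,a)$, with Taylor term $\psi_{[m]}$ of degree $m$ there. Then
\begin{equation}\label{eq:K}
K(x,t)=\frac{i}{\sigma(a,a)}\,\psi_{[m]}(t,x)+O\big((|x-a|+|t-a|)^{m+1}\big).
\end{equation}
\end{lemma}

\begin{proof}
For holomorphic $F(z,\zeta,t)$ and $H(\zeta,t)$, define $e=T(F,H)$ by
\begin{align*}
I(z,\zeta,t)&=H(\zeta,t)+\int_t^zF(s,\zeta,t)\,ds,\\
e(z,\zeta,t)&=2\int_t^zI(s,s,t)\,ds+\int_z^\zeta I(z,s,t)\,ds .
\end{align*}
Then $e_\zeta=I$ and $e_z=I(z,z,t)+\int_z^\zeta F(z,s,t)\,ds$.
Hence $e_{z\zeta}=F$, $e_\zeta=H$ for $z=t$, $e_z=e_\zeta$ for $z=\zeta$, and $e(t,t,t)=0$.
It therefore suffices to solve
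\[
E=1+T\big(-A_jE_z-B_jE_\zeta,\,-(A_jE)|_{z=t}\big).
\]
Use the norm $\|E\|=\sup|E|+r^{1/2}\sup(|E_z|+|E_\zeta|)$ on holomorphic functions in the polydisc.
The term $e=T(\dots)$ satisfies $|e|\leqslant Cr\|E\|$ and $|e_z|+|e_\zeta|\leqslant C\|E\|$.
So $\|e\|\leqslant Cr^{1/2}\|E\|$, and the contraction principle applies for small $r$.

Now let $e=E_1-E_2$, $A=A_1-A_2=-i\psi_\zeta/(2\sigma)$ and $B=B_1-B_2$. Then
\[
e=T\big(-A_1e_z-B_1e_\zeta-A\,\partial_zE_2-B\,\partial_\zeta E_2,\ -(A_1e+AE_2)|_{z=t}\big).
\]
At $(a,a,a)$, the map $T$ raises the order of vanishing of its first argument by two and that of its second by one.
The functions $A$ and $B$ vanish to order at least $m-1$.
By induction, $e$ vanishes to order at least $m$.
Its term of degree $m$ is $T(0,H)$ with $H=i\,\partial_\zeta\psi_{[m]}(t,\zeta)/(2\sigma(a,a))$.
For $z=\zeta=x$ this equals $2\int_t^xH(s,t)\,ds$.
Since $\psi_{[m]}(t,t)=0$, we obtain \eqref{eq:K}.
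\end{proof}

\subsection{A Volterra equation for the input}
Decrease $r$ so that $g=0$ on $(-r,0)$.
Let $\gamma=g/\sigma$ on $(0,r/2)$, and $\gamma=0$ elsewhere on $\R$.
Write $K=K_1+iK_2$, where $K_1$ and $K_2$ are holomorphic and are real for real arguments.

\begin{proposition}\label{prop:volterra}
For all small $x>0$,
\begin{equation}\label{eq:volterra}
\int_0^xK_1(x,t)\gamma(t)\,dt=\int_0^xK_2(x,t)\gamma(t)\,dt=0 .
\end{equation}
\end{proposition}

\begin{proof}
The Cauchy integral $U(z)=\frac1\pi\int\gamma(t)(t-z)^{-1}dt$ is holomorphic off $[0,r/2]$ and real on the negative axis.
It satisfies $|U(z)|\leqslant C|\Im z|^{-1/2}$.
As $\varepsilon\searrow0$, the functions $U(\cdot+i\varepsilon)$ converge in $L^2(\R)$ to a limit $U_+$ with $\Im U_+=\gamma$.
For $z$ in the slit disc $\{|z|<r\}\setminus[0,r)$, set
\[
V_j(z,\zeta)=\int_{-r/2}^zE_j(z,\zeta,t)U(t)\,dt .
\]
By Lemma~\ref{lem:kernel},
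\[
L_jV_j=(\partial_\zeta E_j+A_jE_j)(z,\zeta,z)\,U(z)+\int_{-r/2}^z(L_jE_j)\,U\,dt=0 .
\]
The tracer equation has real coefficients in $(x,y)$, so $\tilde u_j=\Re V_j(z,\bar z)$ solves it for $y>0$.
The bounds on $U$ show that $\tilde u_j$ is of class $H^1$ in a half-disc and continuous up to the axis.
Moreover,
\[
\partial_yV_j=iE_j(z,\zeta,z)U(z)+i\int_{-r/2}^z(\partial_zE_j-\partial_\zeta E_j)\,U\,dt .
\]
By \eqref{eq:E}, $-\partial_y\tilde u_j\to\gamma$ locally in $L^2$ as $y\searrow0$.
Thus $u_j-\tilde u_j$ is a weak solution with zero Neumann data near $0$, and it is analytic up to the axis \cite[\S\S6.6--6.7]{Mor}.
Since $u_1=u_2$ on the axis, the trace $\Phi$ of $\tilde u_1-\tilde u_2$ is real and analytic near $0$.

The function $W(z)=\int_{-r/2}^zK_1(z,t)U(t)\,dt$ is holomorphic in the slit disc.
Its boundary value $W_+$ from above satisfies, for real $x$ near $0$,
\begin{equation}\label{eq:jump}
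\Phi(x)=\Re W_+(x)-\int_0^xK_2(x,t)\gamma(t)\,dt,\qquad
\Im W_+(x)=\int_0^xK_1(x,t)\gamma(t)\,dt .
\end{equation}
For $x<0$ both integrals vanish, so $W=\Phi$ there.
By the identity theorem, $W$ equals the holomorphic extension of $\Phi$ in a small slit disc.
Hence $W_+=\Phi$ for small $x>0$ as well, and \eqref{eq:jump} gives \eqref{eq:volterra}.
\end{proof}

The kernels in \eqref{eq:volterra} degenerate both on the diagonal and at the origin, so the classical uniqueness theorem for Volterra equations does not apply.
This is where we use the equations of motion, through the biharmonicity of $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
Apply \eqref{eq:K} with $m=2$ at each $a\in(-r,r)$.
The term $\psi_{[2]}$ is a real multiple of $y^2=-(z-\zeta)^2/4$. Therefore
\begin{equation}\label{eq:diag}
K_2\text{ is divisible by }(x-t)^2,\qquad K_1\text{ is divisible by }(x-t)^3 .
\end{equation}
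Put $G(x)=\int_0^x(x-t)\gamma(t)\,dt$.
Two integrations by parts in \eqref{eq:volterra} give
\begin{equation}\label{eq:G}
\int_0^x\partial_t^2K_l(x,t)\,G(t)\,dt=0,\qquad l=1,2 .
\end{equation}

Being biharmonic, $\Psi$ is a combination of $z^n$, $z^{n-1}\zeta$, $z\zeta^{n-1}$ and $\zeta^n$.
It vanishes to second order for $z=\zeta$ and is real for $\zeta=\bar z$.
Hence $\Psi=\alpha P_n+i\alpha'R_n$ with real $\alpha,\alpha'$, where
\[
P_n=(z-\zeta)(z^{n-1}-\zeta^{n-1}),\qquad
R_n=(n-2)(z^n-\zeta^n)-n(z^{n-1}\zeta-z\zeta^{n-1}).
\]
Note that $R_2=0$.
By \eqref{eq:K} with $a=0$ and $m=n$, we have, up to terms of degree at least $n+1$,
\[
\sigma(0,0)K_2(x,t)=\alpha P_n(t,x),\qquad \sigma(0,0)K_1(x,t)=-\alpha'R_n(t,x).
\]

\emph{Case $\alpha\neq0$.}
Here $\partial_t^2P_n(t,x)=(n-1)\big(nt^{n-2}-(n-2)xt^{n-3}\big)$.
Differentiating \eqref{eq:G} with $l=2$ once in $x$ yields
\[
\big(2x^{n-2}+O(x^{n-1})\big)G(x)=\int_0^x\big((n-2)t^{n-3}+O(x^{n-2})\big)G(t)\,dt ,
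\]
where the term $(n-2)t^{n-3}$ is absent if $n=2$.
Thus $|G(x)|\leqslant(\frac12+O(x))\max_{[0,x]}|G|$.

\emph{Case $\alpha=0$.}
Now $\alpha'\neq0$, $n\geqslant3$, and $\partial_t^2R_n(t,x)=n(n-1)(n-2)\,t^{n-3}(t-x)$.
By \eqref{eq:diag}, $\partial_t^2K_1$ vanishes on the diagonal.
Differentiating \eqref{eq:G} with $l=1$ twice in $x$ yields
\[
\big(x^{n-3}+O(x^{n-2})\big)G(x)=\int_0^xO(x^{n-3})\,G(t)\,dt .
\]
Thus $|G(x)|\leqslant O(x)\max_{[0,x]}|G|$.

In both cases $\max_{[0,\varepsilon]}|G|\leqslant\frac34\max_{[0,\varepsilon]}|G|$ for small $\varepsilon$.
So $G=0$ and $\gamma=G''=0$ near $0$.
This contradicts $x_0\in\supp g$.
\end{proof}

\section{Identifiability in three dimensions}\label{sec:3d}
Assume the hypotheses of Theorem~\ref{thm:3d}, and suppose that two different states have the same trace on $S$.
Let $(\bbeta_k,q)$ be given by Lemma~\ref{lem:reduction} at the corner, and put $m=k-1$.
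By \eqref{eq:stokes} we can write
\[
\partial_y\bbeta_k(x',0)=(\tau(x'),0),\qquad q(x',0)=q_0(x').
\]
The wall shear $\tau=(\tau_1,\tau_2)$ and the wall pressure $q_0$ are real homogeneous polynomials of degree $m$.
We will show that both vanish.
For $\xi,\eta\in\R^2$ put
\[
\ell(\xi)=(\ee_1\cdot\xi)(\ee_2\cdot\xi),\qquad
\Lambda(\xi,\eta)=\xi\cdot\eta+|\xi||\eta|,\qquad
N(\xi,\eta)=\frac1{|\xi|\,\ell(\xi)\,\Lambda(\xi,\eta)} .
\]

\subsection{Adjoint states concentrating at the corner}
\begin{proposition}\label{prop:symbol}
For every $\eta\in\R^2$ with $\ell(\eta)\neq0$,
\begin{align}
\sum_{l=1}^2\tau_l(\partial_\xi)\big[(\xi_l+\eta_l)N(\xi,\eta)\big]\Big|_{\xi=\eta}&=0,\label{eq:tau}\\
q_0(\partial_\xi)\big[(|\xi|-|\eta|)N(\xi,\eta)\big]\Big|_{\xi=\eta}&=0.\label{eq:q}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: flattening.}
Locally $S$ is a graph $y=s(x')$.
The change of variable $y\mapsto y-s(x')$ has Jacobian one and is tangent to the identity at $0$.
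After this change and division by $\sigma(0)$, equation \eqref{eq:weak} reads
\[
a_j(u_j,\varphi):=\int_{y>0}\big(M\nabla u_j\cdot\nabla\varphi+(\bb_j\cdot\nabla u_j)\varphi\big)\,dx=\int_{y=0}g\varphi\,dx'
\]
for smooth, possibly complex, $\varphi$ supported near $0$.
The matrix $M$ is smooth and symmetric, and $M(0)$ is the identity.
The new fields $\bb_j$ are smooth and divergence-free, and $\bbeta=\bb_1-\bb_2$ vanishes on $\{y=0\}$.
The term $\bbeta_k$ and the limit \eqref{eq:corner} change only by the factor $1/\sigma(0)$, which we suppress.
Integration by parts gives
\[
a_j(u,\varphi)=\int_{y>0}u\,\mathcal L_j\varphi\,dx+\int_{y=0}u\,\mathcal B_j\varphi\,dx',
\]
where $\mathcal L_j\varphi=-\dv(M\nabla\varphi)-\bb_j\cdot\nabla\varphi$ and $\mathcal B_j\varphi=-(M\nabla\varphi+\varphi\bb_j)_3$.

\emph{Step 2: approximate adjoint states.}
Let $\mathcal E_\xi(x)=e^{i\xi\cdot x'-|\xi|y}$.
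Fix an open disc $\mathcal U\subset\R^2$ whose closure does not meet $\{\ell=0\}$. Then $\Lambda>0$ on $\mathcal U\times\mathcal U$.
Fix $\alpha\in C_c^\infty(\mathcal U)$, and let $\mathcal S$ be the span of the functions
\[
y^l\int\tilde\alpha(\eta)\,\mathcal E_{-\eta}(x)\,d\eta,\qquad l\geqslant0,\quad \tilde\alpha\in C^\infty,\quad\supp\tilde\alpha\subset\supp\alpha .
\]
These functions decay rapidly in $\{y\geqslant0\}$.
The space $\mathcal S$ is invariant under differentiation and under multiplication by polynomials.
For $F,H\in\mathcal S$ there is $v\in\mathcal S$ with $-\Delta v=F$ and $-\partial_yv|_{y=0}=H|_{y=0}$.
Indeed, for each $\eta$ this is an ordinary differential equation in $y$, solved by a polynomial times $e^{-|\eta|y}$.

In the variable $x/h$, the operators $h^2\mathcal L_j$, $h\mathcal B_j$ and $h^{1-k}\bbeta\cdot\nabla$ have Taylor expansions in $h$ whose terms have polynomial coefficients.
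The leading terms are $-\Delta$, $-\partial_y$ and $\bbeta_k\cdot\nabla$.
Start with the harmonic function $v_0=\int\alpha(\eta)\mathcal E_{-\eta}\,d\eta$ and with $w_0\in\mathcal S$ such that
\begin{equation}\label{eq:w0}
-\Delta w_0=\bbeta_k\cdot\nabla v_0,\qquad\partial_yw_0|_{y=0}=0 .
\end{equation}
Let $\chi$ be a fixed cutoff, supported near $0$ and equal to one near $0$.
Solving order by order in $\mathcal S$, we obtain finite sums
\[
v^h=\chi(x)\sum_{l\geqslant0}h^lv_l(x/h),\qquad w^h=h^{k+1}\chi(x)\sum_{l\geqslant0}h^lw_l(x/h)
\]
such that $\mathcal L_1v^h$, $\mathcal L_2w^h-\bbeta\cdot\nabla v^h$ and $\mathcal B_2w^h|_{y=0}$ are uniformly $O(h^{k+4})$.
The Taylor remainders and the derivatives of $\chi$ are controlled by the rapid decay of $v_l$ and $w_l$.

The two states have the same flux, so
\[
a_1(u_1-u_2,v^h)=-\int_{y>0}(\bbeta\cdot\nabla u_2)\,v^h\,dx=\int_{y>0}u_2\,\bbeta\cdot\nabla v^h\,dx .
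\]
They also have the same trace, so the left side equals $\int(u_1-u_2)\mathcal L_1v^h\,dx=O(h^{k+4})$. Hence
\[
\int_{y=0}g\,w^h\,dx'=a_2(u_2,w^h)=\int_{y>0}u_2\,\bbeta\cdot\nabla v^h\,dx+O(h^{k+4})=O(h^{k+4}).
\]
Divide by $h^{k+3}$, rescale, and use \eqref{eq:corner}.
Since $w_0(\cdot,0)$ has mean zero, the constant $c_0$ drops out, and we obtain
\begin{equation}\label{eq:Q}
\int_Qw_0(x',0)\,dx'=0 .
\end{equation}

\emph{Step 3: Fourier transform.}
By \eqref{eq:w0} and Green's formula,
\[
I(\xi):=\int_{y>0}\mathcal E_\xi\,\bbeta_k\cdot\nabla v_0\,dx=|\xi|\int_{\R^2}w_0(x',0)e^{i\xi\cdot x'}dx' .
\]
This function is supported in $\supp\alpha$.
Off $\{\ell=0\}$, the Fourier transform of $\chi_Q$ is a nonzero multiple of $1/\ell$.
So \eqref{eq:Q} means that
\begin{equation}\label{eq:I}
\int_{\mathcal U}\frac{I(\xi)}{|\xi|\,\ell(\xi)}\,d\xi=0 .
\end{equation}
To compute $I(\xi)$ for $\xi\in\mathcal U$, put $\lambda=(i\xi,-|\xi|)$ and $\mu=(-i\eta,-|\eta|)$.
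Then $\lambda\cdot\lambda=\mu\cdot\mu=0$ and $\lambda\cdot\mu=\Lambda$.
The rapidly decaying field
\[
\YY(x)=\int\alpha(\eta)\,\frac{\mu-\lambda}{2\Lambda(\xi,\eta)}\,e^{(\lambda+\mu)\cdot x}\,d\eta
\]
therefore satisfies $\dv\YY=0$ and $\Delta\YY=\mathcal E_\xi\nabla v_0-v_0\nabla\mathcal E_\xi$.
Using \eqref{eq:stokes} and integrating by parts, we find
\[
2I(\xi)=\int_{y>0}\bbeta_k\cdot\Delta\YY\,dx=\int_{y=0}(\tau_1Y_1+\tau_2Y_2-q_0Y_3)\,dx' .
\]
In other words,
\[
-4I(\xi)=\int_{\R^2}\int_{\mathcal U}\alpha(\eta)\,\frac{i(\xi+\eta)\cdot\tau(x')+(|\xi|-|\eta|)\,q_0(x')}{\Lambda(\xi,\eta)}\,e^{i(\xi-\eta)\cdot x'}\,d\eta\,dx' .
\]
Insert this into \eqref{eq:I}, together with a cutoff in $\xi$ that belongs to $C_c^\infty(\mathcal U)$ and equals one near $\supp\alpha$.
Fourier inversion replaces $x'$ by $i\partial_\xi$ and sets $\xi=\eta$.
If $X_1$ and $X_2$ denote the left sides of \eqref{eq:tau} and \eqref{eq:q}, the result is
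$i^m\int\alpha\,(iX_1+X_2)\,d\eta=0$.
The disc $\mathcal U$ and the amplitude $\alpha$ are arbitrary, and $X_1,X_2$ are real.
Hence $X_1=X_2=0$.
\end{proof}

\subsection{Recovery of the wall shear and the wall pressure}
The shear is detected by the poles of $N$ that come from the two edges of $Q$.
The pressure is detected at complex frequencies with $\xi\cdot\xi$ close to zero.

\begin{lemma}\label{lem:tau}
Identity \eqref{eq:tau} implies $\tau=0$.
\end{lemma}

\begin{proof}
Rotate the axes so that $\ee_1=(1,0)$, and let $c\neq0$ be the second component of $\ee_2$.
Near $\xi=\eta=(0,1)$ the function $\xi_1N$ is analytic. Evaluating it at $\xi_1=0$ gives
\[
N(\xi,\eta)=\frac{\xi_1^{-1}\xi_2^{-3}}{c\,(\eta_2+|\eta|)}+\text{an analytic function of }(\xi,\eta).
\]
By \eqref{eq:tau}, the function $X(\eta)=\sum_l\tau_l(\partial_\xi)[(\xi_l+\eta_l)\xi_1^{-1}\xi_2^{-3}]|_{\xi=\eta}$ therefore extends analytically to a neighborhood of $(0,1)$.
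The rule $\eta_l\,\tau_l(\partial)F=\tau_l(\partial)(\eta_lF)-(\partial_l\tau_l)(\partial)F$ and the identity $\eta_2^{-3}=-\frac12\partial_2\eta_2^{-2}$ give
\[
X=2\tau_1(\partial)\,\eta_2^{-3}+\tfrac12R(\partial)\big(\eta_1^{-1}\eta_2^{-2}\big),\qquad R=4\tau_2+x_2\dv\tau .
\]
Different monomials of $R$ produce different Laurent monomials, each with a negative power of $\eta_1$.
So $R=0$.
This says that the field $4\tau+x'\dv\tau$ is parallel to $\ee_1$.
By symmetry it is also parallel to $\ee_2$, and hence it vanishes.
By Euler's identity its divergence is $(m+5)\dv\tau$.
Thus $\dv\tau=0$, and then $\tau=0$.
\end{proof}

\begin{lemma}\label{lem:q}
If $m\geqslant1$, identity \eqref{eq:q} implies $q_0=0$.
\end{lemma}

\begin{proof}
Rotate the axes so that $\ell(1,0)\neq0$.
Put $s=\xi_1+i\xi_2$ and $t=\xi_1-i\xi_2$, and define $s_0,t_0$ from $\eta$ in the same way.
Near $\xi=\eta=(1,0)$,
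\[
|\xi|=\sqrt s\sqrt t,\qquad
\Lambda=\tfrac12\big(\sqrt s\sqrt{t_0}+\sqrt{s_0}\sqrt t\big)^2,\qquad
\ell=cs^2+c'st+\bar c\,t^2,\quad c\neq0 .
\]
Suppose that $q_0\neq0$, and write $q_0(\partial_\xi)=\sum_{l=0}^{L}\nu_l\,\partial_s^{m-l}\partial_t^l$ with $\nu_L\neq0$.
After multiplication by $\ell(\eta)^{m+1}$, the left side of \eqref{eq:q} is holomorphic in $\{\Re s_0>0,\ \Re t_0>0\}$.
It vanishes for $t_0=\bar s_0$ near $(1,1)$, and hence identically.
Take $s_0=1$ and $t_0=\varepsilon>0$, and replace $t$ by $\varepsilon t$. For small $\varepsilon$ we get
\[
\sum_{l=0}^L\nu_l\,\varepsilon^{-l}\,\partial_s^{m-l}\partial_t^l
\left[\frac{1-(st)^{-1/2}}{(cs^2+\varepsilon c'st+\varepsilon^2\bar c\,t^2)(\sqrt s+\sqrt t)^2}\right]_{s=t=1}=0 .
\]
Multiplying by $\varepsilon^L$ and letting $\varepsilon\to0$ gives $\partial_s^{m-L}\partial_t^L(FH)(1,1)=0$, where
\[
F=(st)^{-1/2}-1,\qquad
H=\frac1{s^2(\sqrt s+\sqrt t)^2}=s^{-2}\int_0^\infty\rho\,e^{-\rho\sqrt s}e^{-\rho\sqrt t}\,d\rho .
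\]
The functions $s^{-2}$ and $e^{-\rho\sqrt s}$ are completely monotone.
So $H>0$ and $(-1)^{a+b}\partial_s^a\partial_t^bH\geqslant0$ for all $a,b\geqslant0$.
Also, $F(1,1)=0$ and $(-1)^{a+b}\partial_s^a\partial_t^bF>0$ for $a+b\geqslant1$.
Since $m\geqslant1$, Leibniz's rule gives $(-1)^m\partial_s^{m-L}\partial_t^L(FH)(1,1)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
Recall that $q=0$ if $m=0$.
By Proposition~\ref{prop:symbol} and Lemmas~\ref{lem:tau} and~\ref{lem:q}, the polynomials $\bbeta_k$, $\partial_y\bbeta_k$ and $q$ vanish on $\{y=0\}$.
On this plane, \eqref{eq:stokes} also gives $\partial_yq=\partial_y^2(\bbeta_k)_3=-\dv\tau=0$.
Since $q$ is harmonic, $q=0$.
Then $\bbeta_k$ is harmonic with zero Cauchy data, so $\bbeta_k=0$.
This contradicts Lemma~\ref{lem:reduction}.
\end{proof}

\begin{remark}
One straight edge is not enough.
Let $S\subset\{y=0\}$, $D\subset\{y>0\}$, $\omega=\emptyset$ and $\sigma=1$.
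A harmonic function $u(x_2,y)$ solves the tracer equation for each of the flows $\bb=(cy,0,0)$.
So Theorem~\ref{thm:2d} does not carry over verbatim to three dimensions.
\end{remark}

\section{Inputs on the whole boundary}\label{sec:global}
\subsection{Two obstacles with the same data in Couette flow}
Changing the obstacle affects the tracer in two ways: through the absorbing condition, and through the flow.
We make the two effects cancel.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In $\{\rho<r<1\}$, where $r=|x|$, the Couette flow
\[
\bb=P\,\Theta_\rho(r)\,(-x_2,x_1),\qquad\Theta_\rho(r)=\frac{1-\rho^2/r^2}{1-\rho^2},
\]
solves \eqref{eq:NS} for every $\kappa$ and equals $\bb_S$ on $\varSigma$.
The function $u=\Re(U(r)e^{i\theta})$ solves the tracer equation and vanishes on $\varGamma$ if
\begin{equation}\label{eq:ode}
(r\sigma U')'=\big(\sigma/r+iPr\Theta_\rho\big)U,\qquad U(\rho)=0 .
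\end{equation}
For a nonzero solution and $r>\rho$, we have $\Re(r\sigma U'\overline U)=\int_\rho^r\sigma\,(t|U'|^2+|U|^2/t)\,dt>0$.
So $|U|$ is increasing, and $U$ can be scaled to have $\sigma(1)U'(1)=1$, which gives $g=\cos\theta$.
Let $U_j$ solve \eqref{eq:ode} for $\rho=\rho_j$, normalized instead by $r\sigma U_j'=1$ at $r=\rho_j$.
It suffices to make $W=r\sigma(U_1U_2'-U_2U_1')$ vanish at $r=1$.

\emph{Step 1: a thin layer.}
Let $\rho_2=\frac12$ and $\rho_1=\frac12-\varepsilon$.
For the moment take $\sigma=1$ for $r\geqslant\frac12$ and $\sigma=s>0$ for $r<\frac12$.
Then $U_2$ depends only on $r$ and $P$.
We have $W(\frac12)=U_1(\frac12)=2\varepsilon/s+O(\varepsilon^2)$ and $W'=iPr(\Theta_{\rho_2}-\Theta_{\rho_1})U_1U_2$ on $[\frac12,1]$.
Hence, locally uniformly in $(s,P)$,
\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\frac{W(1)}\varepsilon=\frac2s-Z(P),\qquad
Z(P)=iP\int_{1/2}^1r\,m(r)\,U_2(r)^2\,dr,
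\end{equation}
where $m=-\partial_\rho\Theta_\rho|_{\rho=1/2}=\frac{16}9(r^{-2}-1)$.

\emph{Step 2: $Z(P)$ winds infinitely often around the origin.}
Write $\Theta=\Theta_{1/2}$ and $V=U_2/U_2(1)$, so that $|V|\leqslant1$.
On $[\frac34,1]$, equation \eqref{eq:ode} has the Liouville--Green solutions \cite[Chs.~6 and~10]{Olv}
\[
V_\pm=r^{-1/2}\Theta^{-1/4}\exp\Big(\pm\sqrt{iP}\int_1^r\sqrt\Theta\,dt\Big)\big(1+O(P^{-1/2})\big),\qquad\sqrt i=e^{i\pi/4}.
\]
From $V(1)=1$ and $|V(\frac34)|\leqslant1$ we get $V=(1+o(1))V_++O(e^{-c\sqrt P})$ on $[\frac78,1]$ as $P\to\infty$, with $c>0$.
Since $|V|$ is increasing, $|V(r)|\leqslant Ce^{-c\sqrt P(1-r)}$ on all of $[\frac12,1]$, after decreasing $c$.
Moreover $V(1-t/\sqrt P)\to e^{-\sqrt i\,t}$.
Dominated convergence gives
\[
\frac{Z(P)}{U_2(1)^2}\longrightarrow i\,|m'(1)|\int_0^\infty t\,e^{-2\sqrt i\,t}\,dt=\frac{|m'(1)|}4>0 .
\]
As a function of $\lambda=iP$, the number $U_2(1)$ is entire of order at most $\frac12$.
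Its zeros are the points $-\mu_l$, where $0<\mu_1<\mu_2<\cdots$ are the infinitely many Dirichlet eigenvalues of $-(rU')'+U/r=\mu r\Theta U$ on $(\frac12,1)$.
By Hadamard's theorem, $U_2(1)$ is a constant multiple of $\prod_l(1+iP/\mu_l)$.
The argument $\sum_l\arctan(P/\mu_l)$ of this product tends to infinity with $P$.
So $Z(P)\neq0$ for large $P$, and a continuous branch of $\arg Z(P)$ tends to infinity.

\emph{Step 3: a zero of $W(1)$.}
Choose $0<P_1<P_2$ such that, modulo $2\pi$, $\arg Z$ goes from $-\pi/4$ to $\pi/4$ on $[P_1,P_2]$ and stays between these values.
Choose $s_1>0$ small and $s_2$ large, and consider the rectangle $[s_1,s_2]\times[P_1,P_2]$.
The real part of $2/s-Z(P)$ is positive for $s=s_1$ and negative for $s=s_2$.
Its imaginary part is positive for $P=P_1$ and negative for $P=P_2$.
By \eqref{eq:limit}, $W(1)$ has the same strict signs for some small $\varepsilon$, which we now fix.

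Replace $\sigma$ by the positive analytic function
\[
\sigma_n(x)=1+\frac{s-1}{1+e^{n(|x|^2-1/4)}} .
\]
As $n\to\infty$, $\sigma_n$ and $1/\sigma_n$ converge to $\sigma$ and $1/\sigma$, boundedly and in $L^1(dr)$.
By Gronwall's lemma applied to the pairs $(U_j,r\sigma U_j')$, the corresponding values $W(1)$ converge uniformly on the rectangle.
The four strict signs therefore persist for large $n$.
By the Poincar\'e--Miranda theorem, $W(1)=0$ at some point $(s,P)$ of the rectangle.
\end{proof}

\subsection{A hodograph transform for Darcy flow}
Advection--diffusion in a planar potential flow is conformally invariant, a fact that goes back to Boussinesq (see \cite{Baz}).
Conformal maps were used to image obstacles for Laplace's equation in \cite{AK}.
Here we take the concentration and a conjugate function as independent variables.
This removes the unknown boundary from the problem.

\begin{proof}[Proof of Theorem~\ref{thm:darcy}]
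Dividing $\bb$ by $\sigma$, we may assume that $\sigma=1$.
Write $\bb=(-\psi_y,\psi_x)$ with $\psi=0$ on $\varGamma$.
The data determine $\psi|_\varSigma$ up to an additive constant.

By the maximum principle and Hopf's lemma, $0<u<1$ in $\varOmega$, and $\nabla u$ is nonzero and normal on $\partial\varOmega$.
Interior critical points of $u$ are isolated and have negative index \cite{HW}.
Their indices add up to zero because $\varOmega$ is an annulus.
Hence there are none, and each level set of $u$ is a single closed curve homologous to $\varSigma$.

Let $*$ be the Hodge star, so that $*du=-u_y\,dx+u_x\,dy$.
The tracer equation reads $d{*du}=d\psi\wedge du$.
So there is a function $v$, defined modulo $T=\int_\varSigma\partial_{\nn}u\,ds>0$, with
\begin{equation}\label{eq:v}
dv=*du-\psi\,du .
\end{equation}
We take $v=0$ at a fixed point of $\varSigma$.
Since $dv=\partial_{\nn}u\,ds$ along $\varSigma$, the data determine $T$ and $v|_\varSigma$.
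We have $du\wedge dv=|\nabla u|^2dx\wedge dy$, and $v$ increases strictly, by a total of $T$, along each level curve of $u$.
Thus $(u,v)$ is a diffeomorphism of $\overline\varOmega$ onto the known cylinder $[0,1]\times\R/T\mathbb Z$.

Regard $\psi$ as a function of $(u,v)$.
By \eqref{eq:v}, $d\psi=(\psi_u-\psi\psi_v)\,du+\psi_v\,{*du}$. Therefore
\[
*d\psi=(\psi_u-\psi\psi_v)\,dv-\big((1+\psi^2)\psi_v-\psi\psi_u\big)\,du .
\]
This form equals $-dp$. It is closed, so on the cylinder
\begin{equation}\label{eq:hodograph}
\dv\big(\mathcal A(\psi)\nabla\psi\big)=0,\qquad
\mathcal A(\psi)=\begin{pmatrix}1&-\psi\\-\psi&1+\psi^2\end{pmatrix}.
\end{equation}
Its periods vanish too, which means that $\frac d{du}\int_0^T\psi\,dv=0$.
As $\psi=0$ for $u=0$, we get $\int_\varSigma\psi\,\partial_{\nn}u\,ds=0$.
This fixes the additive constant.
The data thus determine $\psi$ on both ends of the cylinder.

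The Dirichlet problem for \eqref{eq:hodograph} has at most one smooth solution, by a standard argument \cite[Ch.~10]{GT}.
Indeed, the difference $w$ of two solutions satisfies $\dv(\mathcal A(\psi_1)\nabla w+w\mathbf c)=0$ with a bounded field $\mathbf c$, and $\mathcal A(\psi_1)$ is uniformly positive definite.
Testing with $w_+/(w_++\varepsilon)$ bounds $\|\nabla\log(1+w_+/\varepsilon)\|_{L^2}$ independently of $\varepsilon$.
Poincar\'e's inequality and $\varepsilon\to0$ give $w_+=0$, and likewise $w_-=0$.

Two configurations with the same data therefore have the same function $\psi(u,v)$.
By \eqref{eq:v}, the diffeomorphism $F=(u_2,v_2)^{-1}\circ(u_1,v_1)$ of $\overline{\varOmega_1}$ onto $\overline{\varOmega_2}$ pulls $du_2+i\,{*du_2}$ back to $du_1+i\,{*du_1}$.
Hence $F$ is holomorphic.
It is the identity on $\varSigma$, and so it is the identity everywhere.
This gives $\omega_1=\omega_2$, $u_1=u_2$ and $\bb_1=\bb_2$.
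\end{proof}

\section{Conclusion}\label{sec:conclusion}
Once the current is allowed to flow around the obstacle, a single Cauchy pair of the tracer need not identify it.
Identifiability is restored by the design of the experiment.
On an analytic wall, any nonzero localized injection suffices in the plane when the diffusivity is analytic there, and an injection with a corner suffices in space when it is smooth.
The same measurement then determines the steady Navier--Stokes flow as well, at all Reynolds and P\'eclet numbers.
For homogeneous planar Darcy flow past one absorbing obstacle, a uniform input reduces the problem to a quasilinear Dirichlet problem followed by holomorphic continuation.

The results are qualitative and concern a passive tracer in a steady flow.
We have not proved stability estimates, and we have not treated buoyancy or smooth compactly supported inputs in three dimensions.

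\begin{thebibliography}{99}\small
\bibitem{AK} I.~Akduman and R.~Kress. Electrostatic imaging via conformal mapping. \emph{Inverse Problems} 18 (2002), 1659--1672.
\bibitem{ACFKO} C.~Alvarez, C.~Conca, L.~Friz, O.~Kavian and J.~H. Ortega. Identification of immersed obstacles via boundary measurements. \emph{Inverse Problems} 21 (2005), 1531--1552.
\bibitem{Bal} A.~Ballerini. Stable determination of an immersed body in a stationary Stokes fluid. \emph{Inverse Problems} 26 (2010), 125015.
\bibitem{Baz} M.~Z. Bazant. Conformal mapping of some non-harmonic functions in transport theory. \emph{Proc. R. Soc. Lond. A} 460 (2004), 1433--1452.
\bibitem{BPS} E.~Bl{\aa}sten, L.~P\"aiv\"arinta and J.~Sylvester. Corners always scatter. \emph{Comm. Math. Phys.} 331 (2014), 725--753.
\bibitem{BS} R.~M. Brown and M.~Salo. Identifiability at the boundary for first-order terms. \emph{Appl. Anal.} 85 (2006), 735--749.
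\bibitem{CY} J.~Cheng and M.~Yamamoto. Determination of two convection coefficients from Dirichlet to Neumann map in the two-dimensional case. \emph{SIAM J. Math. Anal.} 35 (2004), 1371--1393.
\bibitem{CAR} E.~Cherrat, L.~Afraites and J.~F.~T. Rabago. Enhanced shape recovery in advection--diffusion problems via a novel ADMM-based CCBM optimization. arXiv:2508.16898, 2025.
\bibitem{DFGO} A.~Doubova, E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos and J.~Ortega. Uniqueness and partial identification in a geometric inverse problem for the Boussinesq system. \emph{C. R. Math. Acad. Sci. Paris} 342 (2006), 665--670.
\bibitem{EVDA} M.~Elhadidy, S.~Viknesh, R.~M. D'Souza and A.~Arzani. Wall shear stress reconstruction from concentration: differentiable physics and physics-informed neural networks. arXiv:2606.06313, 2026.
\bibitem{Gal} G.~P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}. 2nd ed., Springer, 2011.
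\bibitem{GRSU} T.~Ghosh, A.~R\"uland, M.~Salo and G.~Uhlmann. Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement. \emph{J. Funct. Anal.} 279 (2020), 108505.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{HW} P.~Hartman and A.~Wintner. On the local behavior of solutions of non-parabolic partial differential equations. \emph{Amer. J. Math.} 75 (1953), 449--476.
\bibitem{KV} R.~Kohn and M.~Vogelius. Determining conductivity by boundary measurements. \emph{Comm. Pure Appl. Math.} 37 (1984), 289--298.
\bibitem{Lew} H.~Lewy. On the reflection laws of second order differential equations in two independent variables. \emph{Bull. Amer. Math. Soc.} 65 (1959), 37--58.
\bibitem{Mor} C.~B. Morrey. \emph{Multiple Integrals in the Calculus of Variations}. Springer, 1966.
\bibitem{Olv} F.~W.~J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
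\bibitem{Poh} V.~Pohjola. A uniqueness result for an inverse problem of the steady state convection-diffusion equation. \emph{SIAM J. Math. Anal.} 47 (2015), 2084--2103.
\bibitem{SRMH} A.~Sharma, I.~I. Rypina, R.~Musgrave and G.~Haller. Analytic reconstruction of a two-dimensional velocity field from an observed diffusive scalar. arXiv:1904.04919, 2019.
\bibitem{Vek} I.~N. Vekua. \emph{New Methods for Solving Elliptic Equations}. North-Holland, 1967.
\bibitem{YHG} W.~Yan, J.~Hou and Z.~Gao. Shape identification for convection--diffusion problem based on the continuous adjoint method. \emph{Appl. Math. Lett.} 64 (2017), 74--80.
\bibitem{YSJ} W.~Yan, J.~Su and F.~Jing. Shape reconstruction for unsteady advection-diffusion problems by domain derivative method. \emph{Abstr. Appl. Anal.}, 2014.
\end{thebibliography}

\end{document}
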